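# Selective inference for quantile regression conditional on the fitted coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile regression estimate is efficient in the nonparametric model, so one expects no information about its target to remain once we condition on its value. We show that information does remain. Conditional on the fit, the residual density has a jump at zero, and this jump determines the selection bias. We use it to construct confidence intervals that are asymptotically valid conditional on the exact value of the ordinary or $\ell_1$-penalized estimate. The guarantee is uniform over bounded values, including exponentially unlikely ones. It therefore holds after any selection rule based on the estimate, even an unknown rule, with no added noise and no held-out data.

For a fixed number of covariates and an $s$-Hölder conditional density, we prove that the optimal worst-case length is of order $n^{-s/(2s+1)}$. When we condition only on the selected model and signs, and $s>1$, a second procedure remains valid for all such events. Its expected length is of order $n^{-1/2}\log n$ on events of non-vanishing probability, and this order is also optimal. The lower bounds extend to smoothed and randomized selection.

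## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is often run on many covariates, outcomes or subgroups, and only some of the fitted coefficients are reported. Selective inference accounts for this by requiring coverage conditional on what was selected. Existing guarantees for rare selection events rest on changing the selection step. Wang, Panigrahi and He (2024) smooth the check loss, add Gaussian noise to the objective, and derive an asymptotic pivot. In their simulations, the polyhedral method without noise undercovers and often returns infinite intervals.

This leaves a basic question. What can be inferred after an ordinary quantile regression, whose output may have been filtered in a way that we cannot describe? Gaussian approximation suggests that nothing can, because in the limit experiment the estimate exhausts the information about its target.

The answer is different because of the kink in the check loss. Selection on a quantile regression fit distorts the data distribution discontinuously, and a discontinuous distortion of a smooth density can be estimated and removed. The resulting intervals have four features:

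1. they apply to the usual estimator, computed on the full sample;
2. they require no knowledge of the rule applied to the estimate;
3. they require no lower bound on the probability of selection;
4. their length has the optimal order.

### 1.1 The $\ell_1$-penalized quantile regression method

Let $(x_i,y_i)$, $i\le n$, be independent draws from a distribution $\mathbb F$ on $\mathbb R^p\times\mathbb R$. Fix $\tau\in(0,1)$, and put $\psi(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi(u)$. Let $\hat\beta$ be the lexicographically smallest minimizer of

$$\Psi(b)=\sum_{i=1}^n\rho_\tau(y_i-x_i^\top b)+\sqrt n\sum_{j=1}^p\lambda_j|b_j|,\qquad \lambda_j\in\{0,\lambda\}.\tag{1}$$

Any set of coordinates may be left unpenalized, so ordinary quantile regression is included. For a model $M\subseteq\{1,\dots,p\}$, the population coefficient is

$$b^M=\arg\min_\beta\ \mathbb E\big[\rho_\tau(y-x_M^\top\beta)-\rho_\tau(y)\big],$$

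padded with zeros when convenient. Our target is $\theta=\eta^\top b^M$ for a unit vector $\eta$. Both $M$ and $\eta$ may be chosen after seeing $\hat\beta$. We do not assume that any linear model is correct.

### 1.2 Selective inference and a first example

Take $2k+1$ observations with distribution function $F$ and Lipschitz density $f$, and condition on their median being $b$. The remaining points form two independent samples of size $k$, drawn from $F$ restricted to either side of $b$. Their densities at $b$ are $f(b)/F(b)$ on the left and $f(b)/(1-F(b))$ on the right.

Let $N_-$ and $N_+$ count the points within distance $h$ of $b$ on each side. The unknown $f(b)$ cancels from their ratio, and

$$\frac{N_+}{N_++N_-}=F(b)+O_p\big(h+(nh)^{-1/2}\big).$$

So the data reveal the population rank of the sample median to accuracy $n^{-1/3}$, however that median came to be reported.

### 1.3 Selective inference without randomization

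Our contributions are as follows.

1. Proposition 1 compares the law of the sample given $\hat\beta=b$ with an i.i.d. law that has a jump across the fitted hyperplane. It covers discrete covariates, misspecified models and large deviations.
2. Theorem 1 gives valid intervals conditional on $\hat\beta$.
3. Theorem 2 combines the jump with the polyhedral method. The result is valid for every selected model and sign vector, and has root-$n$ length for typical ones.
4. Theorem 3 gives matching lower bounds, and limits what smoothed or randomized selection can achieve.

## 2 Related work

**Post-selection inference.** Lee et al. (2016) introduced the polyhedral method, and Tibshirani et al. (2018) studied it without normality. Its Gaussian intervals typically have infinite expected length (Kivaranovic and Leeb, 2021). The hybrid intervals of Andrews, Kitagawa and McCloskey (2024) are shorter, but their guarantee is unconditional. These methods need to know the selection rule. Andrews and Kasy (2019) correct for an unknown publication rule by using replications or a collection of studies. We use only the selected study.

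**Randomized selective inference.** Added noise restores stability (Tian and Taylor, 2018) and bounds the interval length (Kivaranovic and Leeb, 2020). The closest work is Wang, Panigrahi and He (2024), which builds on Panigrahi (2023) and Panigrahi, Fry and Taylor (2024). Their theorem has fixed $p$, requires the root-$n$ scaled parameters to be $o(n^{1/6})$, and assumes conditions on the remainders of two expansions. Perry, Panigrahi and Witten (2026) treat noisy penalized M-estimators under local alternatives. Yuan, Teng and Zhou (2026) use an approximate selective likelihood for distributed quantile regression. Our second pivot has the Gaussian form familiar from this literature and from data carving (Fithian, Sun and Taylor, 2014), with the residual jump playing the role of held-out data.

**Distribution of regression quantiles.** The exact density formula that we start from goes back to Koenker and Bassett (1978). Spady (1991) and Portnoy (2012) approximate this density. Conditioning on a rare value of an average is known to produce an exponential tilt (Csiszár, 1984), and McCrary (2008) uses a density jump to detect manipulation of a running variable. To our knowledge, it has not been observed that a regression quantile's own residual jump identifies its selection bias.

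## 3 Pivots using reweighted estimators

### 3.1 Basics

Fix $p$, $s\ge1$, $R>0$, $C_0\geq 1$ and $\alpha\in(0,1)$. Let $\mathcal F$ be the class of distributions satisfying the following assumptions.

**Assumption A.** $\|x\|_1\le C_0$, $\mathbb E[xx^\top]\succeq I/C_0$, and $\|b^M\|_\infty\le R/2$ for every $M$.

**Assumption B.** The response has a conditional density $f(y\mid x)$. On $|y|\le C_0R+1$, this density is at least $1/C_0$, and its Hölder norm of order $s$ in $y$ is at most $C_0$.

The case $s=1$ means a Lipschitz density. No smoothness in $x$ is needed. In this section and in Theorems 1 and 2, $\lambda$ is bounded away from zero and $\lambda=o(\sqrt n)$.

Write $L=\log n$ and $c_\alpha=\Phi^{-1}(1-\alpha/2)$. Statements hold for large $n$. Constants $c,C$ and all $O$ and $o$ terms are uniform over $\mathcal F$, the conditioning value and the target. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

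We condition on values in

$$\mathcal B=\{b:\|b\|_\infty\le R,\ b_j\ne0\text{ whenever }\lambda_j=0\}.$$

For $b\in\mathcal B$, let $E$ be its support, $q=|E|$, and $S$ its sign vector. Put

$$W_b=x\,\psi(y-x^\top b),\qquad \Lambda_b(v)=\log\mathbb E\,e^{v^\top W_b}.$$

Let $B=\{i:y_i=x_i^\top\hat\beta\}$. Let $\mathcal G$ be the $\sigma$-field generated by $\hat\beta$, $B$, the covariates and the residual signs.

**Proposition 1.** *For each $b\in\mathcal B$ there is a vector $v_b$, with $\|v_b\|\le C$, such that the distribution*

$$dQ_b=\exp\{v_b^\top W_b-\Lambda_b(v_b)\}\,d\mathbb F$$

*and the number $I_b=\mathrm{KL}(Q_b\,\|\,\mathbb F)$ have the following properties.*

*(a) The density $g$ of $\hat\beta$ on the vectors with support $E$ satisfies $n^{-C}\le g(b)e^{nI_b}\le n^C$.*

*(b) Given $\hat\beta=b$ and $B$, we have $|B|=q$, and the joint law of the observations outside $B$ is at most $n^CQ_b^{\,n-q}$.*

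*(c) Given $\mathcal G$, the responses outside $B$ are independent. Each has the law of $y$ given its covariate and residual sign, which is the same under $\mathbb F$ and $Q_b$.*

*(d) We have $I_b\asymp\|v_b\|^2$ and $\|\mathbb EW_b\|+\|b-b^E\|\le C(\|v_b\|+\lambda/\sqrt n)$. The map $b\mapsto I_b$ is $C$-Lipschitz for fixed $S$.*

Conditional laws given $\hat\beta=b$ always refer to the explicit version constructed in Appendix A.

### 3.2 The reweighted estimators

Let $K$ be a polynomial on $[0,1]$, and zero elsewhere, with $\int K=1$ and $\int t^kK(t)\,dt=0$ for integers $1\le k<s$. Put

$$K_h(u)=h^{-1}K(u/h),\qquad k_h(u)=\operatorname{sign}(u)K_h(|u|),\qquad r_n=(nh)^{-1/2}.$$

Write $\varepsilon=y-x^\top\hat\beta$, $W=W_{\hat\beta}$ and $w(u)=e^{-u^\top W}$. Let $P_n$ denote the average over observations outside $B$.

We choose weights that remove the jump. Let $\hat v$ be the root of least norm of

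$$T_n(u)=P_n[w(u)\,k_h(\varepsilon)\,x],$$

and set $\hat w=w(\hat v)$. We then refit:

$$\tilde\beta\in\arg\min_\beta P_n[\hat w\,\rho_\tau(y-x_M^\top\beta)],\qquad \tilde\theta=\eta^\top\tilde\beta .$$

For the standard error, define

$$\hat J=P_n[\hat wK_h(|\varepsilon|)|\psi(\varepsilon)|xx^\top],\qquad \hat J_M=P_n[\hat wK_h(y-x_M^\top\tilde\beta)x_Mx_M^\top],$$

$$\hat H_M=P_n[\hat w\,\psi(y-x_M^\top\tilde\beta)x_MW^\top],\qquad \hat\gamma=-\hat J^{-1}\hat H_M^\top\hat J_M^{-1}\eta,$$

$$\tilde\sigma^2=n^{-1}P_n\big[(\hat w\,k_h(\varepsilon)\,\hat\gamma^\top x)^2\big]+L^4/n .$$

The last term is $o(r_n^2)$. It matters asymptotically only when the leading variance degenerates.

**Proposition 2.** *Let $n^{-1/3}/L\le h\le n^{-1/(2s+1)}$, and condition on $\hat\beta=b\in\mathcal B$. There are a nonrandom vector $\gamma$, with $\|\gamma\|\le C$, and a nonrandom matrix $\Sigma$, with eigenvalues in $[c,C]$, for which the following holds. With $\omega^2=r_n^2\gamma^\top\Sigma\gamma$, w.o.p.,*

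$$\|\hat v-v_b\|\le CLr_n,\qquad \tilde\sigma^2=(1+o(1))(\omega^2+L^4/n),$$

$$\tilde\theta-\theta=(1+o(1))\,\omega Z+O(\|\gamma\|h^s+L/\sqrt n).$$

*Here $\mathbb E[Z^2\mid\mathcal G]\le1$, and w.o.p. the law of $Z$ given $\mathcal G$ is within $o(1)$ of $N(0,1)$ in Kolmogorov distance. Moreover, $\|\gamma\|\ge c$ if*

$$\|b-b^M\|\le c\quad\text{or}\quad x^\top b^M\text{ is the conditional }\tau\text{-quantile of }y\text{ given }x.\tag{2}$$

### 3.3 Our pivots

Our first pivot is $\zeta=(\tilde\theta-\theta)/\tilde\sigma$. It gives the interval

$$\mathcal C^{\rm jump}=[\tilde\theta-c_\alpha\tilde\sigma,\ \tilde\theta+c_\alpha\tilde\sigma].$$

More information is available if we condition only on

$$A=\{\operatorname{sign}\hat\beta=S,\ \|\hat\beta\|_\infty\le R\}$$

and take $M=E$ and $\theta=b^E_j$ for some $j\in E$. The optimality conditions for (1) give unique $a_k\in[\tau-1,\tau]$ such that

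$$d=\sum_{i\notin B}x_i\psi(\varepsilon_i)+\sum_{k\in B}a_kx_k\tag{3}$$

has $d_k=\sqrt n\lambda_kS_k$ for $k\in E$ and $|d_k|\le\sqrt n\lambda$ otherwise. Thus $\hat O=(\sqrt n\hat\beta_E,\ d_{E^c}/\sqrt n)$ is $\mathcal G$-measurable and lies in the box

$$\mathcal O=\{o:S_ko_k\ge0\text{ for }k\in E,\ |o_k|\le\lambda\text{ for }k\notin E\}.$$

Listing the coordinates in $E$ first, put

$$\hat\Gamma=(\hat J_{\cdot E},\ I_{\cdot E^c}),\qquad \hat V=\hat\Gamma^{-1}P_n[WW^\top]\hat\Gamma^{-\top},$$

$$\hat\theta=\hat\beta_j+n^{-1}(\hat J_{EE}^{-1}d_E)_j,\qquad\hat\sigma^2=\hat V_{jj}/n,$$

$$[-t_-,t_+]=\{t:\hat O+t\hat V_{\cdot j}/\hat V_{jj}^{1/2}\in\mathcal O\}.$$

With $z=(\hat\theta-\theta)/\hat\sigma$ and $\kappa=\tilde\sigma/\hat\sigma$, our second pivot is

$$\operatorname{Pivot}(\theta)=\frac{\int_{-t_-}^{t_+}\Phi(\zeta-\kappa t)\,e^{-zt-t^2/2}\,dt}{\int_{-t_-}^{t_+}e^{-zt-t^2/2}\,dt}.\tag{4}$$

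It is read as $\Phi(\zeta)$ if $t_-=t_+=0$. Let $\mathcal C^{\rm piv}=\{\theta:\alpha/2\le\operatorname{Pivot}(\theta)\le1-\alpha/2\}$.

The Gaussian approximation behind (4) is not accurate for very rare events. The estimated jump detects these events, and we report

$$\mathcal C_n=\begin{cases}\mathcal C^{\rm piv},&\|\hat v\|\le L^2r_n,\\ \mathcal C^{\rm piv}\cup\mathcal C^{\rm jump},&L^2r_n<\|\hat v\|\le L^4r_n,\\ \mathcal C^{\rm jump},&\|\hat v\|>L^4r_n.\end{cases}$$

All sets are intersected with $[-\sqrt pR,\sqrt pR]$, and this whole range is reported if an estimator is undefined. We write $|\mathcal C|$ for Lebesgue measure.

### 3.4 Link with the Gaussian model

**Proposition 3.** *(a) Let $G\sim N(o_0,V)$ be conditioned on $\mathcal O$, and let $\zeta\sim N(0,1)$ be independent of $G$. Put $z=(G_j-o_{0j})/V_{jj}^{1/2}$, and compute $t_\pm$ from $(G,V)$. For every constant $\kappa>0$, expression (4) is uniform on $(0,1)$. The same holds when $\Phi(\zeta-\kappa t)$ is replaced by $1\{t\le0\}$.*

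*(b) For any data, $\mathcal C^{\rm piv}$ is an interval. With $\zeta_0=(\tilde\theta-\hat\theta)/\tilde\sigma$ and $t_0=\min(t_-,t_+,1)$,*

$$|\mathcal C^{\rm piv}|\le\min\big\{2c_\alpha\tilde\sigma,\ C\hat\sigma(1+|\zeta_0|)/t_0\big\}.$$

Part (a) is standard, and the first bound in (b) is that of Kivaranovic and Leeb (2020).

## 4 Asymptotic theory

Our main result conditions on the entire fitted vector.

**Theorem 1.** *Let $n^{-1/3}/L\le h\le n^{-1/(2s+1)}$. Uniformly over $\mathbb F\in\mathcal F$, $b\in\mathcal B$, $M$ and $\eta$,*

$$\mathbb P(\theta\in\mathcal C^{\rm jump}\mid\hat\beta=b)\ge1-\alpha-C(nh^{2s+1})^{1/2}-o(1),$$

$$\mathbb E\big[\,|\mathcal C^{\rm jump}|\ \big|\ \hat\beta=b\big]\le C(nh)^{-1/2}.$$

*If (2) holds, then also*

$$\sup_t\big|\mathbb P(\zeta\le t\mid\hat\beta=b)-\Phi(t)\big|\le C(nh^{2s+1})^{1/2}+o(1).$$

Three consequences follow.

1. The guarantee is unchanged by further conditioning on anything that is independent of the sample given $\hat\beta$. This covers thresholding the coefficients, an unknown publication filter on them, and choosing the best of any number of independent studies by their estimates.
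2. If $nh^{2s+1}\to0$, the interval is asymptotically valid for every $b\in\mathcal B$, and asymptotically exact under (2).
3. Take nominal error $\alpha/2$ and $h=cn^{-1/(2s+1)}$ with $c$ small. Then the coverage is at least $1-\alpha$ for large $n$, and the length is $O(n^{-s/(2s+1)})$. This is the precision of a fresh sample of size $n^{2s/(2s+1)}$.

The next result conditions on the selected model and signs.

**Theorem 2.** *Let $s>1$ and $\lambda\le L$. Let $n^{-1/3+\epsilon}\le h=o(n^{-1/(2s+1)})$ for some $\epsilon>0$. Put $\ell=-\log\mathbb P(A)$. The following statements hold uniformly over $\mathbb F\in\mathcal F$, sign vectors $S$ of points in $\mathcal B$, and $j\in E$.*

*(a) $\mathbb P(\theta\in\mathcal C_n\mid A)\ge1-\alpha-o(1)$ and $\mathbb E[\,|\mathcal C_n|\mid A]\le C(nh)^{-1/2}$.*

*(b) The conditional coverage tends to $1-\alpha$ if $\ell\le1/h$, and also if $L^9/h\le\ell\le cn$.*

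*(c) If $\mathbb P(A)$ is bounded away from zero, then $\sqrt n\,|\mathcal C_n|$ is bounded in conditional probability, and*

$$\mathbb E[\,|\mathcal C_n|\mid A]\le Cn^{-1/2}\log n .$$

Part (a) places no restriction on $\mathbb P(A)$. All matrices are estimated, and nothing is assumed about remainder terms.

For the lower bound, we allow the more general selection program of Wang, Panigrahi and He (2024). In (1), take all $\lambda_j=\lambda$, with $0\le\lambda=o(\sqrt n)$. Convolve $\rho_\tau$ with a Gaussian kernel of bandwidth $h_0\ge0$, and subtract $\sqrt n\,\delta\xi^\top b$, where $\xi\sim N(0,I_p)$ is independent of the data. The case $h_0=\delta=0$ is (1). Define

$$\mathcal L_n=\min\Big\{n^{-s/(2s+1)}+h_0^s,\ \frac1{\delta\sqrt n}\Big\}.$$

**Theorem 3.** *Suppose that $C_0$ is large enough in terms of $(p,s,\tau,R)$, that $0\le\delta\le1$, and that $h_0$ is below a small constant. Let $A$ be the selection event with $S=(1,\dots,1)$, and let $\theta=b_1^E$. Let $\mathcal C$ be any confidence set, possibly randomized and using $\xi$, such that $\mathbb P(\theta\in\mathcal C\mid A)\ge1-\alpha$ throughout $\mathcal F$. Then*

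$$\sup_{\mathbb F\in\mathcal F}\mathbb E[\,|\mathcal C|\mid A]\ge c\,\mathcal L_n .$$

*Moreover, there is an $\mathbb F_0\in\mathcal F$ with $\mathbb P_0(A)\ge1/3$ and*

$$\mathbb E_0[\,|\mathcal C|\mid A]\ge c\,n^{-1/2}\log(1+\sqrt n\,\mathcal L_n).$$

For $h_0=\delta=0$, these bounds match Theorem 1 and Theorem 2(c). In particular, knowing the selection rule does not improve the worst-case order.

The theorem also separates the roles of smoothing and randomization. Noise of size $\delta\le n^{-1/(4s+2)}$ improves neither order. Smoothing without noise can make inference harder. For a Lipschitz density and $h_0\asymp n^{-1/4}$, the worst-case length is at least of order $n^{-1/4}$, compared with $n^{-1/3}$ for the check loss. For fixed small $h_0>0$ and no noise, uniformly shrinking intervals do not exist.

## 5 Discussion

Conditioning on a regression quantile leaves information that its Gaussian limit does not show. That information suffices for consistent inference under unknown selection, and it replaces the infinite expected length of the polyhedral method by a logarithmic cost.

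Our results require fixed $p$, bounded covariates and a known lower bound on $s$. Selection must depend on the sample through a single fit, so rules that also use standard errors or cross-validation are not covered. The logarithmic thresholds were chosen for the proofs, and we have not assessed finite-sample performance. Growing dimension and selection from several fits remain open.

## Appendix A: Proofs for results in Section 3

We use two published tools. Both can be found in Berthet and Mason (2006, displays (1.1), (4.1) and (4.2)).

**(T1) Zaitsev's coupling.** Let $U$ be a sum of independent vectors in $\mathbb R^p$, each bounded by $C$. For every $t>0$, it can be coupled with a Gaussian vector $G$ of the same mean and covariance so that $\mathbb P(\|U-G\|>t)\le Ce^{-ct}$.

**(T2) Talagrand's inequality with an entropy bound.** Consider a uniformly bounded class of functions with polynomial uniform covering numbers and second moments at most $a\ge n^{-1/2}$. For $t\ge L$, the largest deviation of an i.i.d. average from its mean exceeds $C(\sqrt{at/n}+t/n)$ with probability at most $e^{-t}$.

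Our classes are products of bounded Lipschitz families, indicators of half-spaces, and bounded-variation functions of affine forms. They all have polynomial covering numbers.

### A.1 Proof of Proposition 1

*Step 1: the exact law.* The vector $\hat\beta$ is an extreme point of the set of minimizers. Hence the rows of $X$ in $B$ have full column rank on the coordinates that are nonzero or unpenalized. Since the responses have conditional densities, almost surely these coordinates are exactly the support $E$, we have $|B|=q$, and $\hat\beta_E=X_{BE}^{-1}y_B$.

At a point $b$ that interpolates exactly $B$, the directional derivative is

$$\Psi'(b;u)=-\sum_{i\notin B}\psi(y_i-x_i^\top b)x_i^\top u+\sum_{k\in B}\rho_\tau(-x_k^\top u)+\sqrt n\sum_{j\in E}\lambda_jS_ju_j+\sqrt n\lambda\sum_{j\notin E}|u_j|.$$

The function $\Psi$ is convex and piecewise linear. So $b=\hat\beta$ if and only if $\Psi'(b;u)\ge0$ for all $u$, with strict inequality for lexicographically negative $u$. The indicator $\chi_B$ of this condition depends only on $S$, $B$, $X$ and the residual signs. Changing variables from $y_B$ to $b_E$ gives

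$$g(b)=\sum_{|B|=q}\mathbb E\Big[\chi_B\,|\det X_{BE}|\prod_{k\in B}f(x_k^\top b\mid x_k)\Big].\tag{5}$$

The normalized integrand defines the conditional law of $X$ and $(y_i)_{i\notin B}$ given $\hat\beta=b$ and $B$. It involves the responses only through their residual signs, which proves (c).

*Step 2: the tilt.* Given $x$, both residual signs have probability at least $c$. For unit $u$, Assumption A gives $\mathbb P(|x^\top u|\ge c)\ge c$. Therefore $\Lambda_b(v)\ge c\|v\|-C$, and $cI\preceq\nabla^2\Lambda_b\preceq CI$ on bounded sets. Let

$$D=\{\mu:\mu_j=\lambda_jS_j/\sqrt n\text{ for }j\in E,\ |\mu_j|\le\lambda/\sqrt n\text{ for }j\notin E\}.$$

Let $v_b$ maximize $\min_{\mu\in D}v^\top\mu-\Lambda_b(v)$. Since $D$ shrinks to the origin, $\|v_b\|\le C$. The first-order condition says that $\mu_b=\nabla\Lambda_b(v_b)$ lies in $D$ and minimizes $v_b^\top\mu$ there. The maximum value is thus $v_b^\top\mu_b-\Lambda_b(v_b)=I_b$.

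The Hessian bounds give $I_b\asymp\|v_b\|^2$ and $\|\mathbb EW_b-\mu_b\|\le C\|v_b\|$. The expected check loss is strongly convex on $\|b\|_\infty\le R$, so $\|b-b^E\|\le C\|\mathbb EW_b\|$. Finally, $\Lambda_b(v)$ is Lipschitz in $b$ for bounded $v$, and hence so is $I_b$. This proves (d).

If $\chi_B=1$, then (3) shows that $\sum_{i\notin B}W_{b,i}$ is within $C$ of $nD$. On this event,

$$d\mathbb F^{\,n-q}/dQ_b^{\,n-q}\le Ce^{-nI_b}.\tag{6}$$

Together with (5), this proves the upper bound in (a). It also shows that (b) follows from the lower bound in (a).

*Step 3: reaching a neighborhood of the constraint.* Reserve the first $m=\lceil C_1L\rceil$ observations. We have $\rho_\tau(x^\top u)\ge c(x^\top u)^2/\|u\|$. So there is a $c_1\in(0,C_0)$, independent of $C_1$, such that with probability at least $1/2$,

$$\sum_{k\le m}\rho_\tau(x_k^\top u)\ge2c_1m\|u\|\quad\text{for all }u.\tag{7}$$

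Choose $d^*\in nD$ within $Cm$ of $n\mu_b$, with $|d_j^*|\le\sqrt n\lambda-2C_0m$ for $j\notin E$. Put $U=\sum_{i>m}W_{b,i}$. Under $Q_b$, its mean is within $Cm$ of $d^*$ and its covariance is of order $n$. For $C_1$ large, (T1) gives

$$Q_b^{\,n-m}(\|U-d^*\|\le c_1m)\ge cn^{-p/2}-Ce^{-cm}\ge c'n^{-p/2}.$$

On this event the likelihood ratio is at least $e^{-nI_b-Cm}$. Hence

$$\mathbb P(\|U-d^*\|\le c_1m)\ge n^{-C}e^{-nI_b}.\tag{8}$$

*Step 4: meeting the constraint exactly.* Fix $X$ and the unreserved responses so that the independent events in (7) and (8) hold. For $y'\in[-1,1]^m$, consider the auxiliary objective

$$\sum_{k\le m}\rho_\tau(y_k'-x_{k,E}^\top u)-u^\top(U-d^*)_E,\qquad u\in\mathbb R^E.$$

It is at least $c_1m\|u\|-m$, and it is at most $m$ at the origin. Its minimizers therefore satisfy $\|u\|\le2/c_1$.

For almost every $y'$, the lexicographic minimizer interpolates a set $B\subseteq\{1,\dots,m\}$ of size $q$. It also assigns signs to the other reserved observations. For this configuration, the auxiliary directional derivative equals $\Psi'(b;u)$ for $u$ supported on $E$. The corresponding vector (3) has $d_E=d_E^*$, and $|d_j|<\sqrt n\lambda$ for $j\notin E$. Thus

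$$\Psi'(b;u)\ge\sum_{j\notin E}(\sqrt n\lambda|u_j|-d_ju_j)>0\quad\text{if }u_{E^c}\ne0.$$

It follows that $\chi_B=1$ for the configuration.

Any $y'$ producing a given configuration has $y'_B\in X_{BE}\{u:\|u\|\le2/c_1\}$. Such $y'$ occupy a volume of at most $C2^m|\det X_{BE}|$. The configurations cover the cube, so

$$\sum_{B\subseteq\{1,\dots,m\}}\ \sum_{\text{signs}}\chi_B\,|\det X_{BE}|\ge c .$$

Each sign pattern has probability at least $c^m\ge n^{-C}$ given $X$. Inserting this and (8) in (5) gives $g(b)\ge n^{-C}e^{-nI_b}$. ∎

### A.2 Proof of Proposition 2

Write $v=v_b$, $Q=Q_b$ and $\Lambda=\Lambda_b(v)$. By Proposition 1(b), bounds that hold w.o.p. under i.i.d. sampling from $Q$ also hold w.o.p. given $\hat\beta=b$. Apply (T2) with $t=L^2$. Averages of bounded functions then have uniform error $O(L/\sqrt n)$, and averages with one kernel factor have uniform error $O(Lr_n)$. We repeatedly use

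$$Q[w(v)\varphi]=e^{-\Lambda}\mathbb E\varphi,\qquad h^s\le r_n,\qquad L^2r_n^2=o(n^{-1/2}).$$

Define

$$J=e^{-\Lambda}\mathbb E[f(x^\top b\mid x)xx^\top],\qquad J_M=e^{-\Lambda}\mathbb E[f(x^\top b^M\mid x)x_Mx_M^\top],$$

$$H_M=e^{-\Lambda}\mathbb E[\psi(y-x^\top b^M)x_MW^\top],\qquad \gamma=-J^{-1}H_M^\top J_M^{-1}\eta,$$

and $\Sigma=hQ[w(v)^2k_h(\varepsilon)^2xx^\top]$. The eigenvalues of $J$, $J_M$ and $\Sigma$ lie in $[c,C]$.

*Step 1: the jump.* The $Q$-mean of $T_n(v)$ is

$$e^{-\Lambda}\mathbb E\Big[x\int_0^1K(t)\{f(x^\top b+ht\mid x)-f(x^\top b-ht\mid x)\}\,dt\Big]=O(h^s).$$

So $T_n(v)=O(Lr_n)$ w.o.p. Uniformly on $\|u\|\le\|v\|+1$,

$$-\nabla T_n(u)=e^{-\Lambda}\mathbb E\Big[f(x^\top b\mid x)\big\{\tau e^{-\tau(u-v)^\top x}+(1-\tau)e^{(1-\tau)(u-v)^\top x}\big\}xx^\top\Big]+O(Lr_n).$$

Thus $T_n$ is the gradient of a strongly concave function on this ball. It has exactly one root there, within $O(Lr_n)$ of $v$, and this root is $\hat v$. Expanding around $v$ gives

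$$\hat v-v=J^{-1}T_n(v)+O(L^2r_n^2).$$

*Step 2: the refit.* Since $f$ is Lipschitz, uniformly near $(v,b^M)$,

$$P_n[w(u)x_M\psi(y-x_M^\top\beta)]=-H_M(u-v)-J_M(\beta-b^M)+O\big(\|u-v\|^2+\|\beta-b^M\|^2+L/\sqrt n\big).$$

Set $u=\hat v$. On a sphere of radius $CLr_n$ around $b^M$, with $C$ large, the subgradient of the weighted loss points outward. By convexity, $\tilde\beta$ lies inside the sphere. At $\tilde\beta$ the left side is $O(1/n)$, because almost surely at most $p$ residuals vanish. Hence

$$\tilde\theta-\theta=\gamma^\top T_n(v)+O(L/\sqrt n).\tag{9}$$

The same uniform bounds show that $\hat J,\hat J_M,\hat H_M,\hat\gamma$ are within $O(Lr_n)$ of $J,J_M,H_M,\gamma$. They also give $hP_n[\hat w^2k_h(\varepsilon)^2xx^\top]=\Sigma+o(1)$. Since $r_n\|\hat\gamma-\gamma\|=o(n^{-1/2})$, the claim about $\tilde\sigma$ follows.

*Step 3: conditional normality.* By Proposition 1(c), the terms of $T_n(v)$ are independent given $\mathcal G$. The density of $\varepsilon$ given $x$ and its sign is bounded near zero. So $\mathbb E[T_n(v)\mid\mathcal G]$ is the average of a bounded function whose $Q$-mean is $O(h^s)$. It is therefore $O(h^s+L/\sqrt n)$ w.o.p. In the same way,

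$$\operatorname{Cov}(T_n(v)\mid\mathcal G)=r_n^2(\Sigma+o(1))\quad\text{w.o.p.}$$

Let $Z$ be $\gamma^\top T_n(v)$, standardized given $\mathcal G$. If $\gamma=0$, use any nonzero vector in its place. Each observation contributes $O(r_n^2)$ to $T_n(v)$, so the Berry–Esseen error for $Z$ is $O(r_n)$. With (9), this proves the expansion.

*Step 4: nondegeneracy.* It suffices that the $M$-columns of $H_M$ form a matrix bounded below by $cI$. This holds at $b=b^M$ because $\psi^2\ge c$, and hence for $b$ near $b^M$.

If $x^\top b^M$ is the conditional quantile, put $\pi(x)=\mathbb P(y<x^\top b\mid x)\in[c,1-c]$. Then

$$\mathbb E[\psi(y-x^\top b^M)\psi(y-x^\top b)\mid x]=\min\{\tau,\pi(x)\}-\tau\pi(x)\ge c,$$

which gives the same conclusion. ∎

### A.3 Proof of Proposition 3

(a) Given $G-zV_{\cdot j}/V_{jj}^{1/2}$, the variable $z$ is a standard normal truncated to the fixed interval $z+[-t_-,t_+]$. Expression (4) is the conditional distribution function of $\zeta+\kappa z$, evaluated at its observed value. The modified expression is that of $z$. Both are therefore uniform.

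(b) Fix the data. Let $X_1\sim N(\theta,\hat\sigma^2)$ be truncated to $\hat\theta+\hat\sigma[-t_-,t_+]$, and let $X_2\sim N(\theta,\tilde\sigma^2)$ be independent of it. Then (4) is the distribution function of the natural sufficient statistic $X_1/\hat\sigma^2+X_2/\tilde\sigma^2$ at a fixed point. It is therefore strictly decreasing in $\theta$.

By the Neyman–Pearson lemma, the one-sided test based on this statistic is at least as powerful as the test based on $X_2$. So $\operatorname{Pivot}(\theta)\le1-\alpha/2$ implies $\operatorname{Pivot}(\theta+2c_\alpha\tilde\sigma)\le\alpha/2$. This is the first bound.

If $\kappa t_0\le2|\zeta_0|+C$, the first bound implies the second. Otherwise take $\theta=\hat\theta+C'\hat\sigma/t_0$, so that $z=-C'/t_0$ and $\zeta\le\zeta_0$. The normalized weight in (4) gives $\{t<t_0/2\}$ mass at most $e^{1/2}/(e^{C'/2}-1)$. For $C$ and $C'$ large,

$$\operatorname{Pivot}(\theta)\le\alpha/4+\Phi(|\zeta_0|-\kappa t_0/2)\le\alpha/2.$$

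The lower endpoint is symmetric. ∎

## Appendix B: Supporting results for Section 4

Assume the conditions of Theorem 2. Put

$$\bar r=L^3r_n,\qquad N=\sqrt n\,\bar r,\qquad\Delta_n=L^2\bar r^{1/2}.$$

Since $h\ge n^{-1/3+\epsilon}$, the quantities $n\bar r^3$, $N\Delta_n$ and $N\bar r$ tend to zero polynomially fast.

**Lemma 1.** *Given $A$, w.o.p. $|nI_{\hat\beta}-\ell|\le L^2$.*

*Proof.* Proposition 1(a) gives $\mathbb P(A,\ nI_{\hat\beta}>\ell+L^2)\le n^Ce^{-\ell-L^2}$. For the other direction, take any $b\in\mathcal B$ with signs $S$, and integrate $g$ over the points with those signs in $\mathcal B$ within $1/n$ of $b$. Parts (a) and (d) give $\mathbb P(A)\ge n^{-C}e^{-nI_b}$, that is, $nI_b\ge\ell-CL$. ∎

Define the population quantities

$$W^\circ=W_{b^E},\quad J^\circ=\mathbb E[f(x^\top b^E\mid x)xx^\top],\quad\Gamma=(J^\circ_{\cdot E},I_{\cdot E^c}),\quad d^\circ=(\lambda_kS_k)_{k\le p},$$

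and the linear statistic

$$O^\circ=\Gamma^{-1}\Big(n^{-1/2}\sum_iW_i^\circ+\sqrt nJ^\circ b^E-d^\circ\Big).$$

Let $o_0$ and $V$ be its mean and covariance. The eigenvalues of $V$ lie in $[c,C]$.

**Lemma 2.** *Suppose $\ell\le n\bar r^2$. Given $A$, the vector $\hat O$ can be coupled with a vector $G$ whose law is within $o(1)$ in total variation of $N(o_0,V)$ conditioned on $\mathcal O$. With probability $1-o(1)$,*

$$\|\hat O-G\|\le\Delta_n,\qquad\operatorname{dist}(G,\partial\mathcal O)\ge\frac1{NL},\qquad\|G-o_0\|\le CN.$$

*Proof.* By Lemma 1 and Proposition 1(d), we may replace $A$ by

$$A'=A\cap\{\|\hat\beta-b^E\|\le C_2\bar r\}$$

for a large constant $C_2$. The same results give $\|\mathbb EW^\circ\|\le C\bar r$ and $\operatorname{dist}(o_0,\mathcal O)\le CN$.

Let $o_*$ be the point of $\mathcal O$ nearest to $o_0$ in the metric $V^{-1}$, and put $a=V^{-1}(o_*-o_0)$. Then $\|a\|\le CN$, and $a^\top(o-o_*)\ge0$ on $\mathcal O$. Let $\mathbb P^*$ be the law of the sample tilted by $\exp(a^\top O^\circ)$. It is an i.i.d. law in which each observation is tilted by $O(\bar r)$. Under it, $O^\circ$ has mean $o_*+O(\sqrt n\bar r^2)$ and covariance $V+O(\bar r)$.

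To define $\hat O$ off $A$, let $\bar b$ be the lexicographic minimizer of $\sum_i\rho_\tau(y_i-x_i^\top b)+\sqrt n\,b^\top d^\circ$ over vectors supported on $E$. Form $\hat O$ from $\bar b$ and its score (3). This agrees with the earlier definition on $A$. Conversely, $A$ holds if $\hat O$ is interior to $\mathcal O$ and $\|\bar b\|_\infty\le R$. Put

$$\mathcal R=n^{-1/2}+\sup_{\|b-b^E\|\le C_2\bar r}\Big\|n^{-1/2}\sum_i(W_{b,i}-W_i^\circ)+\sqrt nJ^\circ(b-b^E)\Big\|.$$

Whenever $\|\bar b-b^E\|\le C_2\bar r$, the definitions give $\|\hat O-O^\circ\|\le C\mathcal R$.

Under $\mathbb P^*$, the difference $W_b-W^\circ$ has mean $-J^\circ(b-b^E)+O(\bar r^2)$ and second moment $O(\bar r)$. By (T2),

$$\mathbb P^*\big(\mathcal R>C(\sqrt n\bar r^2+\sqrt{\bar rt}+t/\sqrt n)\big)\le e^{-t},\qquad t\ge L.$$

So $\mathcal R=o(\Delta_n)$ w.o.p., and $\mathbb E^*e^{CN\mathcal R}$ is bounded for every fixed $C$. Since $n^{-1}\sum_iW_i^\circ=O(\bar r)$ w.o.p., convexity also gives $\|\bar b-b^E\|\le C_2\bar r$ w.o.p. By (T1), there is a $G\sim N(o_*,V)$ such that, w.o.p. under $\mathbb P^*$,

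$$\|\hat O-G\|+\|O^\circ-G\|\le\Delta_n,\qquad\|G-o_*\|\le N,\qquad \|\bar b-b^E\|\le C_2\bar r.\tag{10}$$

Now compare the weights

$$w_1=1_{A'}\,e^{-a^\top(O^\circ-o_*)}\le e^{CN\mathcal R},\qquad w_2=1\{G\in\mathcal O\}\,e^{-a^\top(G-o_*)}\le1.$$

Reweighting by $w_1$ gives the sample its law conditional on $A'$. Reweighting by $w_2$ gives $G$ the required truncated Gaussian law.

Let $\varphi(o)$ be the $N(o_*,V)$ density multiplied by $e^{-a^\top(o-o_*)}$. Its logarithm has gradient $O(N)$ within distance $2N$ of $o_*$. Tile $\mathcal O$ by boxes with sides between $1/N$ and $2/N$. In this region, $\varphi$ varies by a bounded factor on the $1/N$-neighborhood of each box. Therefore $\mathbb E^*w_2=\int_{\mathcal O}\varphi\ge cN^{-p}$, and for $t\le1/N$,

$$\int_{\operatorname{dist}(o,\partial\mathcal O)\le t,\ \|o-o_*\|\le N}\varphi(o)\,do\le CNt\,\mathbb E^*w_2.\tag{11}$$

On the event (10), we have $w_1=(1+O(N\Delta_n))w_2$ unless $G$ is within $\Delta_n$ of $\partial\mathcal O$. By (11), that layer contributes $O(N\Delta_n)\mathbb E^*w_2$ to either weight. By Cauchy–Schwarz, the complement of (10) contributes $O(n^{-k})$ for every $k$. Hence $\mathbb E^*|w_1-w_2|=o(\mathbb E^*w_2)$, and the two reweighted laws are close in total variation. The three bounds follow from (10), and from (11) with $t=1/(NL)$. ∎

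**Lemma 3.** *Consider the probability measures proportional to $e^{-zt-t^2/2}dt$ on $[-t_-,t_+]$. Take two sequences of parameters with*

$$z'-z\to0,\qquad 1/t'_\pm=(1+o(1))/t_\pm+o(1).$$

*If the first measure gives $\{t\le0\}$ a mass bounded away from $0$ and $1$, then the total variation distance between the two measures tends to zero.*

*Proof.* If $z<0$, the unnormalized mass of $\{t\le0\}$ is at most $1/|z|$. That of $\{t>0\}$ is at least $e^{-1/2}(e^{|z|\min(t_+,1)}-1)/|z|$. So $|z|\min(t_+,1)$ is bounded when $z<0$.

By symmetry, it suffices to show that the unnormalized measures on $t>0$ differ by a vanishing fraction of their mass. Pass to a subsequence on which $z$ and $t_+$ converge in the extended line. Either $t_+'/t_+\to1$, or both endpoints tend to infinity.

If $z$ has a finite limit, the claim follows by dominated convergence. If $z\to\infty$, it follows in the same way after substituting $u=zt$. If $z\to-\infty$, then $t_+\le C/|z|$. Both densities are then bounded above and below on $[0,2t_+]$, and their ratio tends to one. ∎

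## Appendix C: Proofs for results in Section 4

### C.1 Proof of Theorem 1

By Proposition 2, conditionally on $\hat\beta=b$,

$$\zeta=\frac{\omega}{(\omega^2+L^4/n)^{1/2}}\,Z+O(h^s/r_n)+o_p(1).$$

The coefficient of $Z$ is nonrandom and at most one, and $h^s/r_n=(nh^{2s+1})^{1/2}$. This gives the coverage bound. Under (2), we have $\omega\asymp r_n$ and the coefficient tends to one, which gives the normal approximation. Finally, $\tilde\sigma\le Cr_n$ w.o.p., and the interval is always bounded. ∎

### C.2 Proof of Theorem 2

*Step 1: the pivot is asymptotically uniform if $\ell\le n\bar r^2$.* Given $A$, w.o.p. $\|v_{\hat\beta}\|+\|\hat\beta-b^E\|\le C\bar r$. The proof of Proposition 2 then gives

$$\hat J=J^\circ+O(\bar r),\qquad \hat V=V+O(\bar r),\qquad \Sigma=2J^\circ\textstyle\int K^2+o(1).$$

It also shows that $\gamma$ is within $o(1)$ of its value at $(b,v)=(b^E,0)$, whose norm is at least $c$. Hence $\kappa=(1+o(1))\kappa_n$ for a nonrandom $\kappa_n$, and $\zeta=Z+o_p(1)$.

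Generate $G$ from its conditional law given $\hat O$ in the coupling of Lemma 2. Since $\hat O$ is $\mathcal G$-measurable, $Z$ is asymptotically standard normal given $G$. We may therefore couple $\zeta$, up to $o_p(1)$, with a standard normal variable independent of $G$.

Let $z^G$ and $t_\pm^G$ be computed from $(G,V)$ as in Proposition 3(a). Since $(\mathbb EW^\circ)_E=0$, we have $o_{0,E}=\sqrt nb^E-(J^\circ_{EE})^{-1}d_E^\circ$. Thus, with probability $1-o(1)$,

$$z=z^G+O(\Delta_n+\lambda\bar r+N\bar r)=z^G+o(1).$$

The number $1/t_+$ is the maximum, over the faces of $\mathcal O$, of the positive part of the velocity toward the face divided by the distance to it. The same holds for $1/t_-$ with the direction reversed. The distances for $G$ are at least $1/(NL)$. They change by at most $\Delta_n$, and the velocities change by $O(\bar r)$. Therefore

$$1/t_\pm=(1+o(1))/t_\pm^G+o(1).$$

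By Proposition 3(a), the mass of $\{t\le0\}$ computed from $G$ is asymptotically uniform. So Lemma 3 applies on events of probability arbitrarily close to one. For bounded $\zeta$, the function $t\mapsto\Phi(\zeta-\kappa t)$ changes uniformly by $o(1)$ when $\zeta$ changes by $o(1)$ and $\kappa$ by a factor $1+o(1)$. Hence $\operatorname{Pivot}(\theta)$ is within $o_p(1)$ of the uniform variable in Proposition 3(a). The argument applies along any sequence of $(\mathbb F,S,j)$, so the convergence is uniform.

*Step 2: parts (a) and (b).* We use Lemma 1 together with $I_b\asymp\|v_b\|^2$ and $\|\hat v-v_b\|\le CLr_n$.

If $\ell\le n\bar r^2$, then w.o.p. $\|\hat v\|\le CL^3r_n$. So $\mathcal C_n\supseteq\mathcal C^{\rm piv}$, and Step 1 applies. If $\ell>n\bar r^2$, then w.o.p. $\|\hat v\|\ge cL^3r_n$. So $\mathcal C_n\supseteq\mathcal C^{\rm jump}$, and Theorem 1 applies. In every case $|\mathcal C_n|\le4c_\alpha\tilde\sigma$, which completes (a).

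If $\ell\le1/h$, then w.o.p. $\|\hat v\|\le CLr_n$ and $\mathcal C_n=\mathcal C^{\rm piv}$. If $L^9/h\le\ell\le cn$, then w.o.p. $\mathcal C_n=\mathcal C^{\rm jump}$, and (2) holds by Proposition 1(d). This proves (b).

*Step 3: part (c).* Here $\mathcal C_n=\mathcal C^{\rm piv}$ w.o.p. The derivation of (10) applies without tilting, and gives $\|\hat O-G\|\le\Delta_n$ w.o.p. for $G\sim N(o_0,V)$. Put $\Delta=\operatorname{dist}(\hat O,\partial\mathcal O)$. Since $\mathbb P(A)$ is bounded below,

$$\mathbb P(\Delta\le t\mid A)\le C(t+\Delta_n).$$

Also $|\hat\theta-\theta|\le CL/\sqrt n$ w.o.p., so $|\zeta_0|\le C(1+|Z|)$. As $t_0\ge c\min(\Delta,1)$, Proposition 3(b) gives, w.o.p.,

$$\sqrt n\,|\mathcal C_n|\le C(1+|Z|)\min\{h^{-1/2},\,1+1/\Delta\}.$$

The right side is bounded in conditional probability. Since $\Delta$ is $\mathcal G$-measurable and $\mathbb E[\,|Z|\mid\mathcal G]\le1$, its expectation given $A$ is at most

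$$C+C\int_1^{h^{-1/2}}(u^{-1}+\Delta_n)\,du\le CL.$$

The last step uses $h^{-1/2}\Delta_n\le N\Delta_n\to0$. ∎

### C.3 Proof of Theorem 3

*Step 1: a family of distributions.* Write $\psi_a(u)=\tau-\Phi(-u/a)$ for $a>0$, and $\psi_0=\psi$. Under $\mathbb F_0$, let $x$ be uniform on the coordinate vectors $e_1,\dots,e_p$, and let $y$ given $x$ be normal with variance one. For $j\ge2$, its $\tau$-quantile at $e_j$ is $R/4$. At $e_1$, choose the location so that

$$U=\sum_ix_{i1}\psi_{h_0}(y_i)+\sqrt n\,\delta\xi_1-\sqrt n\lambda$$

has mean zero. The $\tau$-quantile at $e_1$ is then $O(h_0)+o(1)$.

Put $\bar h=\max(h_0,n^{-1/(2s+1)})$ and $t^*=c_1\mathcal L_n$ for a small constant $c_1$. Define

$$d\mathbb F_t\propto\exp\{-tx_1\psi_{\bar h}(y)\}\,d\mathbb F_0,\qquad0\le t\le2t^*.$$

The Hölder norm of $t\psi_{\bar h}$ is $O(t\bar h^{-s})=O(c_1)$, so $\mathbb F_t\in\mathcal F$ for $C_0$ large. Let $\theta_t$ be the target under $\mathbb F_t$. The $t$-derivative of $\mathbb P_t(y\le u\mid e_1)$ is $\operatorname{Cov}_t(1\{y\le u\},\Phi(-y/\bar h)\mid e_1)$. For small $u$, $t$ and $\bar h$, this is close to $\tau(1-\tau)$. Hence $d\theta_t/dt\le-c$.

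*Step 2: the conditional normalizing constant.* Let $U'$ be the sum $\sum_ix_{i1}\psi_{\bar h}(y_i)$, centered under $\mathbb F_0$. Under $\mathbb F_t$, the law of the data and $\xi$ given $U>0$ has density

$$\frac{1\{U>0\}e^{-tU'}}{\mathcal Z(t)},\qquad\mathcal Z(t)=\mathbb E_0[1\{U>0\}e^{-tU'}],$$

with respect to $\mathbb P_0$. Call this law $\Pi_t$. We claim that

$$\mathcal Z(t)\asymp(1+t\sqrt n)^{-1},\qquad0\le t\le2t^*.\tag{12}$$

Put $Y=U-U'$ and $\upsilon=\delta^2+\bar h\,1\{\bar h>h_0\}$. The definition of $\mathcal L_n$ gives $nt^2\upsilon\le C$. The difference $\psi_{h_0}-\psi_{\bar h}$ is bounded, has absolute mean $O(\bar h)$, and vanishes if $\bar h=h_0$. Therefore

$$1\le\mathbb E_0e^{tY}\le e^{Cnt^2\upsilon}\le C.$$

Let $\mathbb P'$ be $\mathbb P_0$ tilted by $e^{tY}$. Under $\mathbb P'$, the variable $U$ is still a sum of independent terms. Its mean is $O(nt\upsilon)=O(\sqrt n)$, and its variance is of order $n$. For $t>0$,

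$$\mathcal Z(t)=\mathbb E_0e^{tY}\int_0^\infty te^{-tu}\,\mathbb P'(0<U\le u)\,du.$$

By the Berry–Esseen theorem, the integral is within $O(n^{-1/2})$ of its Gaussian value, which is of order $(1+t\sqrt n)^{-1}$. The error is absorbed when $c_1$ is small. The case $t=0$ follows from the central limit theorem. This proves (12).

The selection objective separates over coordinates, and its right derivative in $b_1$ at zero is $-U$. Apply Hoeffding's inequality and a Gaussian tail bound to the derivatives at $\pm R$, and to those at zero for $j\ge2$. This shows that $A$ and $\{U>0\}$ differ by an event of $\mathbb P_t$-probability at most $e^{-cn}$. On the other hand,

$$\mathbb P_t(U>0)=\mathcal Z(t)/\mathbb E_0e^{-tU'}\ge\mathcal Z(t)e^{-Cnt^2}.$$

For $c_1$ small, $\Pi_t$ is thus exponentially close in total variation to the law given $A$. In particular, $\mathbb P_0(A)\to1/2$.

*Step 3: expected length.* For $0\le a\le t\le t^*$, Cauchy–Schwarz and (12) give

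$$c\le\Pi_t(\theta_t\in\mathcal C)^2\le\Pi_a(\theta_t\in\mathcal C)\,\frac{\mathcal Z(2t-a)\mathcal Z(a)}{\mathcal Z(t)^2}\le C\,\Pi_a(\theta_t\in\mathcal C)\,\frac{1+t\sqrt n}{1+a\sqrt n}.$$

Expected length is the integral of the inclusion probability (Pratt, 1961). Since $|d\theta_t/dt|\ge c$,

$$\mathbb E_a[\,|\mathcal C|\mid A]\ge c\int_a^{t^*}\frac{1+a\sqrt n}{1+t\sqrt n}\,dt .$$

Taking $a=t^*/2$ gives the first assertion, and taking $a=0$ gives the second. ∎
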